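# Beating the Exponential Mechanism for Diversification with a Private Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Result diversification selects $k$ of $n$ items that are relevant and far apart. We study it when the distances are computed from sensitive data, and one individual can move every distance by $\Delta$. For arbitrary feasibility constraints, the exponential mechanism loses $O(\Delta k\log n/\varepsilon)$ in average distance, and the linear dependence on $k$ is necessary under pure differential privacy.

We show that approximate differential privacy permits a polynomially smaller dependence on $k$, under every constraint and with no multiplicative loss. For $\delta\ge k^{-2}$, max-sum diversification admits expected error $O(\Delta k^{0.99}\log n/\varepsilon)$. For any $\delta$ inverse-polynomial in $k$, the max-min, tree, tour, matching and other classical measures admit error $O(\Delta k^{1-c}\log^2 n/\varepsilon)$ for some $c>0$. Relevance may be any public function plus an average of private item scores.

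Both bounds follow from general theorems on private selection with scores built from averages of a common pool of statistics. The results are information-theoretic: the mechanisms are defined by convex programs of exponential size.

## 1 Introduction

A useful summary of a dataset contains items that are individually relevant and mutually dissimilar. Dissimilarity can be measured by the average distance between selected items, by the smallest such distance, or by the length of a shortest tree, tour or matching on them [4]. Applications also restrict which sets may be returned.

Zadicario and Milo [20] introduced differential privacy (DP) to this problem. They give fast algorithms for the max-sum measure under cardinality and matroid constraints, with approximation ratio close to $1/2$ and additive error at least linear in $k$. Their model allows the metric itself to be private, and they leave other diversity measures open. We ask how much error a private metric forces, for a general measure and a general constraint.

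**Example 1.1.** A retailer defines the distance between two products as the fraction of its $m$ customers who bought exactly one of them. One customer can change every distance by up to $\Delta=1/m$. The retailer wants a catalog of $k$ dissimilar products, subject to a budget, supplier quotas and a list of incompatible pairs. These constraints do not form a matroid. The exponential mechanism [13] applies, and its guarantee gives small constant error once $m$ is of order $k\log n/\varepsilon$.

The exponential mechanism pays for the logarithm of the number of candidates. This is unavoidable for unrelated scores, even under approximate DP [19]. In Example 1.1, however, up to $n^k$ scores are determined by only $\binom n2$ numbers. When a solution can be built by $k$ greedy steps, advanced composition exploits this structure and gives error of order $\sqrt k$. General constraints offer no such steps. We show that the shared statistics are enough on their own to give a polynomial improvement.

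### 1.1 Our Results

A *pattern measure* is the minimum, over a family of graphs on the selected set, of the average edge length. Section 4 gives the formal model. In it, relevance is a public function plus an average of private item scores, and any nonempty family of $k$-sets may serve as the constraint.

**Theorem 1.2.** Let $\varepsilon,\delta\in(0,1]$, let $p\ge2$ be an integer, and put
$$\alpha=\frac{\log(8/7)}{\log(64p)}.$$
Every instance of Definition 4.1 has an $(\varepsilon,\delta)$-DP mechanism, of unrestricted running time, that outputs a feasible set whose expected value is at least the optimum minus

- $O\big(\Delta\,\varepsilon^{-1}\delta^{-1/p}\,k^{1-\alpha}\log n\big)$ for the max-sum measure;
- $O\big(\Delta\,\varepsilon^{-1}\delta^{-1/p}\,k^{1-\alpha^2/4}\log^2 n\big)$ for any pattern measure.

The hidden constants are absolute.

The exponent $\alpha$ decays only logarithmically in $p$, so the gain outweighs the factor $\delta^{-1/p}$ for a suitable $p$. Table 1 lists the consequences.

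**Table 1.** Expected additive error in units of $\Delta/\varepsilon$. All rows allow arbitrary constraints and have approximation ratio 1.

| Measure | Privacy | Error | Source | |
|---|---|---|---|---|
| Any | $\delta=0$ | $O(k\log n)$ | [13] | (i) |
| Max-sum | $\delta>0$ | $O(\sqrt{k/\delta}\,\log n)$ | Theorem 5.2 | (ii) |
| Max-sum | $\delta\ge k^{-2}$ | $O(k^{0.99}\log n)$ | Theorem 6.1 | (iii) |
| Max-sum | $\delta>0$ | $O\big(k^{1-\Omega(1/\log\log(16/\delta))}\log n\big)$ | Theorem 6.1 | (iv) |
| Any pattern measure | $\delta\ge k^{-A}$ | $O(k^{1-c_A}\log^2 n)$, $c_A>0$ | Theorem 7.1 | (v) |

For row (iii), take $p=2000$, so that $\alpha>0.011$ and $\delta^{-1/p}\le k^{0.001}$. For row (iv), take $p=\lceil\log(1/\delta)\rceil+2$. For row (v), take $p$ large enough that $A/p\le\alpha^2/8$, and set $c_A=\alpha^2/8$.

These bounds cover the usual regime $\delta\ll1/m$. In Example 1.1, fix $\varepsilon$ and the target error, and suppose $\log n\le k^{0.1}$. For large $k$, row (iii) shows that $m=O(k^{0.99}\log n)$ customers suffice for max-sum with $\delta=m^{-3/2}$.

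**A single probe.** The exponential mechanism maximizes expected score plus a multiple of the entropy of its output. We also reward the entropy of a *probe*, which is a random statistic among those that the selected solution averages. This bounds the second moment of the privacy loss with error of order $\sqrt k$, but depends poorly on $\delta$ (Section 5).

**Probes at many scales.** Our main contribution is a bound on higher moments. We reward the joint entropy of $1,\rho,\rho^2,\dots$ probes, with slowly decreasing weights. A long probe sequence accurately estimates the conditional mean of any function of a shorter one. This nearly decouples the scales (Section 6).

**General measures.** A minimum of averages is not differentiable. We smooth it by applying the same construction to the choice of pattern (Section 7).

The selection theorems do not use the triangle inequality. For example, they apply to choosing a tour on $k$ vertices when one individual can change every edge weight by $\Delta$. For $\delta\ge k^{-2}$, the error in total weight is $O(\Delta k^{1.99}\log k/\varepsilon)$, compared with $O(\Delta k^2\log k/\varepsilon)$ for the exponential mechanism.

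## 2 Related Work

**Non-Private Diversification.** Chandra and Halldórsson [4] study the classical dispersion measures. Borodin et al. [3] obtain ratio $1/2$ for max-sum diversification with submodular relevance under a matroid constraint. Constrained max-min diversification remains an active subject [12].

**DP Diversification and Submodular Maximization.** For max-sum diversification, Zadicario and Milo [20] obtain error $\tilde O(\Delta k/\varepsilon)$ for decomposable objectives under a cardinality constraint, and $\tilde O(\Delta k^{3/2}/\varepsilon)$ under a matroid constraint. Their algorithms run in polynomial time and allow arbitrary private submodular relevance, so our results do not subsume theirs.

For private submodular maximization, error linear in $k$ is necessary [5, 9], and it is attainable for decomposable functions [8]. These lower bounds do not conflict with ours. They assume only that the value of a set has sensitivity $\Delta$, whereas we require it to be built from averages of polynomially many $\Delta$-sensitive statistics.

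**Private Selection and Lower Bounds.** The closest problem is top-$k$ selection. It is the case of max-sum with a cardinality constraint and $d(u,v)=(x_u+x_v)/2$. Following Bafna and Ullman [2], Steinke and Ullman [19] show that small constant error requires $\Omega(\sqrt k\log n)$ users when $k\ll n$, $\varepsilon=1$ and $\delta\le1/(mn)$. Thus the exponent of $k$ cannot be reduced below $1/2$ for small $\delta$.

The exponent $1/2$ is attained for top-$k$ selection and for spanning trees [15], both of which have exact greedy algorithms. We know of no earlier bound with exponent below 1 for arbitrary feasible families. For pure DP, a standard packing argument [11] shows that exponent 1 is necessary; we include it in Appendix B.

**Techniques.** Asadi and Abbe [1] use sums of entropies at several resolutions to study generalization. Sampling coordinates of a probability vector is Maurey's empirical method [16], and conditioning on sampled coordinates to reduce correlations appears in [17]. Fisher information is used as a privacy measure in [10]. Smoothing a minimum by regularization follows Nesterov [14]. To our knowledge, the probe regularizer and the moment bound of Lemma 6.2 are new.

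## 3 Preliminaries

**Notation.** Logarithms are natural, and $H$ denotes Shannon entropy. For a random variable $Y$, write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Conditional expectation does not increase this norm, so $\|Y-\mathbb E[Y\mid\mathcal G]\|_p\le2\|Y\|_p$. We use the following moment inequality.

**Theorem 3.1 (Rio [18]).** If $p\ge2$ and $\xi_1,\dots,\xi_M$ are martingale differences, then $\|\sum_b\xi_b\|_p^2\le(p-1)\sum_b\|\xi_b\|_p^2$.

**Differential Privacy.** Datasets are neighbors if they differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP [6, 7] if
$$\Pr[\mathcal A(D)\in B]\le e^\varepsilon\Pr[\mathcal A(D')\in B]+\delta$$
for all neighbors $D,D'$ and all events $B$.

Our mechanisms see the data only through a vector $\mu\in\mathbb R^N$. We prove privacy by differentiating their output distributions with respect to $\mu$.

**Definition 3.2.** Let $\mu\mapsto\pi_\mu$ be a smooth map from $\mathbb R^N$ to distributions of full support on a finite set. It is *$(p,\kappa)$-stable* if, for every $\mu$ and every direction $h\in[-1,1]^N$,
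$$\mathbb E_{S\sim\pi_\mu}\big|\partial_h\log\pi_\mu(S)\big|^p\le\kappa^p .$$

**Lemma 3.3.** Let $\varepsilon,\delta\in(0,1]$, $p\ge2$ and $\kappa=\varepsilon\delta^{1/p}/2$. If neighboring datasets change each coordinate of $\mu$ by at most 1, then sampling from a $(p,\kappa)$-stable map is $(\varepsilon,\delta)$-DP.

*Proof.* Fix an event $B$. Hölder's inequality gives $|\partial_h\pi_\mu(B)|\le\kappa\,\pi_\mu(B)^{1-1/p}$. Integrating along the segment between neighboring vectors $\mu'$ and $\mu$ yields
$$\pi_\mu(B)\le(x+\kappa/p)^p,\qquad x=\pi_{\mu'}(B)^{1/p}.$$
If $x\ge\kappa/\varepsilon$, this is at most $(1+\varepsilon/p)^px^p\le e^\varepsilon\pi_{\mu'}(B)$. Otherwise it is at most $(2\kappa/\varepsilon)^p=\delta$. ∎

## 4 Problem Formulation

**Definition 4.1 (Diversification with a private metric).** The public part of an instance consists of:

- a set $V$ of $n$ items and a nonempty family $\mathcal I$ of $k$-subsets of $V$, where $k\ge2$;
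- a function $b:\mathcal I\to\mathbb R$ and a weight $\lambda\in[0,1]$;
- for each $S\in\mathcal I$, a family of between 1 and $n^{2k}$ *patterns*, each a multigraph on $S$ with at least one edge and no loops.

A dataset $D$ determines a pseudometric $d_D$ and item scores $f_D(v)$. Each distance and each item score changes by at most $\Delta$ between neighbors. The goal is to privately maximize
$$\phi_D(S)=b(S)+\frac{1-\lambda}{k}\sum_{v\in S}f_D(v)+\lambda\min_{\text{patterns }G\text{ of }S}\ \frac1{|G|}\sum_{uv\in G}d_D(u,v)$$
over $S\in\mathcal I$.

**Example 4.2.** Max-sum has one pattern, the complete graph. Max-min uses single edges. Stars, spanning trees, tours, perfect matchings and balanced complete bipartite graphs give the corresponding measures of [4]. The average nearest-neighbor distance uses the multigraphs in which each item chooses one other item. Each of these families has at most $n^{2k}$ members.

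We work with the following abstraction.

**Definition 4.3 (Selection from shared statistics).** Let $N\ge2$, $L=\log(2N)$ and $k\ge1$. A dataset determines $\mu\in\mathbb R^N$, and each coordinate has sensitivity at most 1. There is a public set $\mathcal I$ of at most $e^{kL}$ candidates, with scores
$$q_S(\mu)=\min_{G\in\mathcal G_S}\big(\langle a_{S,G},\mu\rangle+b_{S,G}\big).$$
Here $1\le|\mathcal G_S|\le e^{kL}$, each $a_{S,G}$ is a public probability vector, and each $b_{S,G}$ is a public number. The instance is *linear* if every $|\mathcal G_S|=1$. The *error* of a mechanism with output $S$ is $\max_{S'}q_{S'}(\mu)-\mathbb E\,q_S(\mu)$.

Definition 4.1 takes this form after division by $\Delta$. The statistics are the item scores and distances, so $N=n+\binom n2$ and $e^L=n(n+1)$. Max-sum instances are linear. Theorem 1.2 therefore follows from Theorems 6.1 and 7.1 below.

Throughout, $\varepsilon,\delta\in(0,1]$ and $p\ge2$ is an integer.

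## 5 The Probe Mechanism

Call scores $(q_S)_{S\in\mathcal I}$ *regular* if each $q_S$ is smooth on $\mathbb R^N$ and its gradient $a_S(\mu)$ is always a probability vector. Linear instances have regular scores. Define the *probe distribution* of $S$ by
$$r_S(i)=\tfrac12a_S(\mu)_i+\tfrac1{2N},\qquad i\in[N].$$
Given a distribution $\pi$ on $\mathcal I$, draw $S\sim\pi$, and then draw probes $X_1,X_2,\dots$ independently from $r_S$. The probes serve only to define the objective in Algorithm 1 and are never released.

> **Algorithm 1: Probe Mechanism**
>
> **Input:** statistics $\mu$, regular scores $q_S$, lengths $T_0<\dots<T_{J-1}$, and weights $c_0,\dots,c_J>0$.
>
> 1. For a distribution $\pi$ on $\mathcal I$, let $P_j$ be the law of $\tau_j=(X_1,\dots,X_{T_j})$, and put
> $$R(\pi)=\sum_{j<J}c_jH(P_j)+c_JH(\pi).$$
> 2. Let $\pi_\mu$ maximize $\mathbb E_{S\sim\pi}\,q_S(\mu)+R(\pi)$.
> 3. Output $S\sim\pi_\mu$.

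For $J=0$ this is the exponential mechanism.

In the analysis, expectations and norms refer to the joint law of $S\sim\pi_\mu$ and its probes. For $j<J$, define
$$E_jY=\mathbb E[Y\mid\tau_j],\qquad K_jY=\mathbb E[E_jY\mid S].$$

**Lemma 5.1.** For regular scores and $|\mathcal I|\le e^{kL}$, the following hold.

1. The maximizer $\pi_\mu$ is unique, has full support, and is smooth in $\mu$.
2. We have $0\le R\le R_{\max}:=L\sum_{j<J}c_jT_j+c_JkL$, and the error is at most $R_{\max}$.
3. Fix $h\in[-1,1]^N$, and put
$$u=\partial_h\log\pi_\mu(S),\qquad g=\langle a_S,h\rangle,\qquad s_j=\sum_{t\le T_j}\partial_h\log r_S(X_t).$$
Then $\mathbb Eu=0$ and
$$c_Ju+\sum_{j<J}c_jK_ju=g+z+\text{const},\tag{1}$$
where
$$z=-\sum_{j<J}c_j\Big(\mathbb E\big[s_j\log P_j(\tau_j)\mid S\big]+K_js_j\Big).\tag{2}$$
For linear instances, $z=0$.

*Proof.* Part 1 is proved in Appendix A. The range of $R$ follows from $H(P_j)\le T_jL$ and $H(\pi)\le kL$. Comparing $\pi_\mu$ with the point mass on a best candidate gives the error bound.

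For part 3, write $r_S(\tau)$ for the probability of the probe sequence $\tau$ given $S$. Then $P_j(\tau)=\sum_S\pi_\mu(S)r_S(\tau)$. Stationarity at the interior maximizer says that
$$c_J\log\pi_\mu(S)+\sum_{j<J}c_j\sum_\tau r_S(\tau)\log P_j(\tau)=q_S(\mu)+C(\mu)$$
for all $S$, where $C(\mu)$ does not depend on $S$. Differentiate in direction $h$, using
$$\partial_hr_S(\tau)=r_S(\tau)s_j\qquad\text{and}\qquad\partial_h\log P_j=E_j(u+s_j).$$
This gives (1) and (2). Differentiating $\sum_S\pi_\mu(S)=1$ gives $\mathbb Eu=0$. In a linear instance $r_S$ does not depend on $\mu$, so $s_j=0$. ∎

The shared statistics enter through the following facts. Writing $\bar h=\frac1N\sum_ih_i$, we have
$$|g|\le1,\qquad g=\mathbb E[\,2h_{X_t}-\bar h\mid S\,]\quad\text{for every }t.\tag{3}$$
Thus each probe gives a bounded, unbiased estimate of the change in the selected score.

**Theorem 5.2.** Every linear instance has an $(\varepsilon,\delta)$-DP mechanism with error at most $4\sqrt k\,L/(\varepsilon\sqrt\delta)$.

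*Proof.* Put $\kappa=\varepsilon\sqrt\delta/2$. Take $J=1$, $T_0=1$, $c_0=\sqrt k/\kappa$ and $c_1=1/(\kappa\sqrt k)$. Multiply (1) by $u$ and take expectations. By (3) and $\mathbb Eu=0$,
$$c_1\|u\|_2^2+c_0\|E_0u\|_2^2=\mathbb E[\,2h_{X_1}E_0u\,]\le2\|E_0u\|_2\le c_0\|E_0u\|_2^2+\frac1{c_0}.$$
Hence $\|u\|_2\le(c_0c_1)^{-1/2}=\kappa$, and Lemma 3.3 gives privacy. The error is at most $R_{\max}=2\sqrt kL/\kappa$. ∎

Theorem 5.2 gives row (ii) of Table 1. It offers no improvement over the exponential mechanism once $\delta\le1/k$. Smaller values of $\delta$ require a bound on a higher moment of $u$.

## 6 Probes at Many Scales

**Theorem 6.1.** Let $\alpha=\log(8/7)/\log(64p)$. Every linear instance has an $(\varepsilon,\delta)$-DP mechanism with error at most
$$32\,\varepsilon^{-1}\delta^{-1/p}\,k^{1-\alpha}L .$$

Put $\rho=64p$. For $w>0$ and $1\le y\le k$, the *$(w,y)$-schedule* is
$$J=\lceil\log_\rho y\rceil,\qquad T_j=\rho^j,\qquad w_j=w(7/8)^j,\qquad c_j=w_j/8\ \ (j<J),\qquad c_J=w_J .$$
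It satisfies $\sum_{j=i}^Jc_j=w_i$, and $T_j\le y$ for $j<J$.

The terms $c_jT_j$ grow by a factor of at least 2. For $J\ge1$ their sum is therefore at most $2c_{J-1}T_{J-1}\le w_Jk$. Since $(7/8)^J=\rho^{-\alpha J}\le y^{-\alpha}$, for every $J\ge0$ we obtain
$$R_{\max}\le2w\,kL\,y^{-\alpha}.\tag{4}$$

The error is thus governed by the final weight $w_J$. The next lemma shows that stability is governed by the larger total weight $w$.

**Lemma 6.2.** For regular scores and the $(w,y)$-schedule,
$$\|u\|_p\le\frac{8+3\cdot2^J\|z\|_p}{w}.$$

For $0\le j<J$, let
$$e_j=\|u-E_ju\|_p .$$
This measures the part of $u$ that $T_j$ probes do not reveal. Since $u$ is a function of $S$, we have $u-K_ju=\mathbb E[u-E_ju\mid S]$, and so
$$\|u-K_ju\|_p\le e_j.\tag{5}$$
We first show that $g$, and the terms of (1) from shorter probe sequences, are almost determined by a longer sequence. Below, $I$ is the identity operator.

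**Lemma 6.3.** For $0\le i<J$,
$$\|(I-E_i)g\|_p\le8^{1-i},\qquad\text{and}\qquad\|(I-E_i)K_ju\|_p\le4\cdot8^{j-i}e_j\quad\text{for }0\le j<i .$$

*Proof.* For every integer $d\ge1$, we have $\sqrt{p/\rho^d}\le8^{-d}$.

The first bound follows from $|g|\le1$ when $i=0$. For $i\ge1$, let $Y$ be the average of $2h_{X_t}-\bar h$ over $t\le T_i$. Given $S$, the summands are independent, have mean $g$, and differ from $g$ by at most 4. Theorem 3.1 gives
$$\|Y-g\|_p\le4\sqrt{p/T_i}\le4\cdot8^{-i}.$$
As $Y$ is a function of $\tau_i$, we have $(I-E_i)g=(I-E_i)(g-Y)$. Its norm is at most $8^{1-i}$.

For the second bound, write $E_ju=\psi(\tau_j)$. Split $\tau_i$ into $M=\rho^{i-j}$ consecutive blocks $B_1,\dots,B_M$ of length $T_j$. Put
$$\xi_b=\psi(B_b)-K_ju,\qquad Y=\frac1M\sum_b\psi(B_b).$$
Given $S$, the $\xi_b$ are independent and have mean zero. They are therefore martingale differences for the filtration that reveals $S$ and then one block at a time.

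Each pair $(S,B_b)$ has the law of $(S,\tau_j)$. By (5),
$$\|\xi_b\|_p\le\|E_ju-u\|_p+\|u-K_ju\|_p\le2e_j .$$
Theorem 3.1 now gives $\|Y-K_ju\|_p\le2\sqrt{p/M}\,e_j\le2\cdot8^{j-i}e_j$. Again $Y$ is a function of $\tau_i$, so $(I-E_i)K_ju=(I-E_i)(K_ju-Y)$, and the bound follows. ∎

*Proof of Lemma 6.2.* Put $\zeta=\|z\|_p$, and fix $0\le i<J$. Apply $I-E_i$ to (1), which removes the constant. For $j\ge i$, write $K_ju=u-(u-K_ju)$. Since $\sum_{j\ge i}c_j=w_i$,
$$w_i(I-E_i)u=(I-E_i)(g+z)+\sum_{i\le j<J}c_j(I-E_i)(u-K_ju)-\sum_{j<i}c_j(I-E_i)K_ju .$$
Set $v_j=w_je_j$, so that $c_je_j=v_j/8$. Taking norms and using (5) and Lemma 6.3 gives
$$v_i\le8^{1-i}+2\zeta+\frac14\sum_{i\le j<J}v_j+\frac12\sum_{j<i}8^{j-i}v_j .$$

Let $Z=\max_{0\le j<J}2^jv_j$, with $Z=0$ if $J=0$. This is finite because $u$ takes finitely many values. Multiply the last inequality by $2^i$ and use $v_j\le2^{-j}Z$:
$$2^iv_i\le8+2^J\zeta+\frac Z4\sum_{d\ge0}2^{-d}+\frac Z2\sum_{d\ge1}4^{-d}=8+2^J\zeta+\frac23Z .$$
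Maximizing over $i$ gives $Z\le24+3\cdot2^J\zeta$.

Finally, rewrite (1) as
$$wu=g+z+\text{const}+\sum_{j<J}c_j(u-K_ju).$$
Both $u$ and each $u-K_ju$ have mean zero, so the constant equals $-\mathbb E(g+z)$. By (5),
$$w\|u\|_p\le2+2\zeta+\frac18\sum_{j<J}v_j\le2+2\zeta+\frac Z4\le8+3\cdot2^J\zeta .\qquad∎$$

*Proof of Theorem 6.1.* Put $\kappa=\varepsilon\delta^{1/p}/2$ and use the $(8/\kappa,k)$-schedule. Since $z=0$, Lemma 6.2 shows that Algorithm 1 is $(p,\kappa)$-stable. Lemma 3.3 gives privacy, and (4) bounds the error by $16k^{1-\alpha}L/\kappa$. ∎

## 7 General Diversity Measures

For measures other than max-sum, the statistics that determine a score depend on the data. For max-min, for instance, the relevant statistic is the distance of the closest pair. The probe distributions then vary with $\mu$, and the term $z$ in (1) no longer vanishes. We control it by making the choice of pattern stable as well.

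**Theorem 7.1.** With $\alpha$ as in Theorem 6.1, every instance of Definition 4.3 has an $(\varepsilon,\delta)$-DP mechanism with error at most
$$832\,\varepsilon^{-1}\delta^{-1/p}\,k^{1-\alpha^2/4}L^2 .$$

**Lemma 7.2.** For every $\eta>0$, there are regular scores $\tilde q_S$ such that
$$q_S-16k^{1-\alpha}L/\eta\le\tilde q_S\le q_S .$$
Their probe distributions satisfy $\mathbb E_{X\sim r_S}|\partial_h\log r_S(X)|^p\le\eta^p$ for all $S$, all $\mu$, and all $h\in[-1,1]^N$.

*Proof.* Fix $S$. Consider the linear instance with candidates $G\in\mathcal G_S$, statistics $-\mu$, and scores $\langle a_{S,G},-\mu\rangle-b_{S,G}$. Apply Algorithm 1 with the $(8/\eta,k)$-schedule. Let $R_S$ be its regularizer, which does not depend on $\mu$, and let $\sigma_\mu$ be its maximizer. By Lemma 6.2, $\sigma_\mu$ is $(p,\eta)$-stable.

Define
$$\tilde q_S(\mu)=\min_\sigma\Big(\mathbb E_{G\sim\sigma}\big[\langle a_{S,G},\mu\rangle+b_{S,G}\big]-R_S(\sigma)\Big).$$
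By (4), $0\le R_S\le16k^{1-\alpha}L/\eta$, which gives the approximation bounds.

The minimizer is $\sigma_\mu$, which is smooth and interior. Hence $\tilde q_S$ is smooth, and stationarity gives
$$\nabla\tilde q_S(\mu)=\sum_G\sigma_\mu(G)\,a_{S,G}.$$
This is a probability vector, so the scores are regular.

A probe $X\sim r_S$ can be generated by drawing $G\sim\sigma_\mu$ and then drawing $X$ from the public distribution $\frac12a_{S,G}+\frac1{2N}\mathbf 1$. Therefore
$$\partial_h\log r_S(X)=\mathbb E[\partial_h\log\sigma_\mu(G)\mid X].$$
Conditional expectation does not increase the $p$-norm, so this has norm at most $\eta$. ∎

*Proof of Theorem 7.1.* Put
$$\kappa=\frac{\varepsilon\delta^{1/p}}2,\qquad w=\frac{16}\kappa,\qquad y=k^{\alpha/4},\qquad\eta=\frac{\kappa}{24Ly^3}.$$
Run Algorithm 1 with the $(w,y)$-schedule on the scores $\tilde q_S$ of Lemma 7.2.

For privacy, the triangle inequality gives $\|s_j\|_p\le T_j\eta\le y\eta$. Every probe value has probability at least $1/(2N)$ given $S$, so $|\log P_j|\le T_jL\le yL$. By (2), $\sum_jc_j\le w$ and $yL\ge1$,
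$$\|z\|_p\le w\,y\eta\,(yL+1)\le2w\eta Ly^2 .$$
Also $2^J\le2y$. Lemma 6.2 gives
$$\|u\|_p\le\frac8w+12\eta Ly^3=\kappa,$$
so the mechanism is $(\varepsilon,\delta)$-DP by Lemma 3.3.

For utility, we have $\mathbb E\,q_S\ge\mathbb E\,\tilde q_S\ge\max_{S'}\tilde q_{S'}-R_{\max}$. By (4) and Lemma 7.2, the error is at most
$$2wkLy^{-\alpha}+\frac{16k^{1-\alpha}L}{\eta}=\frac{32\,k^{1-\alpha^2/4}L}{\kappa}+\frac{384\,k^{1-\alpha/4}L^2}{\kappa}\le\frac{416\,k^{1-\alpha^2/4}L^2}{\kappa}.\qquad∎$$

## 8 Conclusion and Limitations

For $\delta$ inverse-polynomial in $k$, diversification with a private metric admits error with an exponent of $k$ below 1. This holds for every pattern measure and every family of feasible $k$-sets, with no multiplicative loss. The argument uses only that the scores are built from averages of shared statistics.

The results have several limitations.

- We do not determine the optimal exponent. For max-sum with small $\delta$, a gap remains between $1/2$ and $0.99$. Theorem 5.2 reaches $1/2$ only at a cost of $\delta^{-1/2}$.
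- The improvement is asymptotic, and we have not optimized the constants. For general measures it also requires $k$ to exceed a power of $\log n$.
- The mechanisms involve exponentially large convex programs, so they are not practical replacements for the algorithms of [20].
- Arbitrary private submodular relevance is not covered. The lower bounds of [5, 9] show that some restriction on relevance is necessary.

## References

[1] A. R. Asadi and E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.

[2] M. Bafna and J. Ullman. The price of selection in differential privacy. *COLT*, 2017.

[3] A. Borodin, A. Jain, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions, and dynamic updates. *ACM Trans. Algorithms*, 2017.

[4] B. Chandra and M. M. Halldórsson. Approximation algorithms for dispersion problems. *J. Algorithms*, 2001.

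[5] A. Chaturvedi, H. L. Nguyen, and T. Nguyen. Streaming submodular maximization with differential privacy. *ICML*, 2023.

[6] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[7] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[8] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.

[9] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[10] A. Hannun, C. Guo, and L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. *UAI*, 2021.

[11] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[12] S. Mahabadi, S. Narayanan, and V. Sivashankar. Local search for fair max-min diversification. arXiv:2609.36513, 2026.

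[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Programming*, 2005.

[15] R. Pagh, L. Retschmeier, H. Wu, and H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. *PODS*, 2025.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoretical Probability*, 2009.

[19] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

[20] R. Zadicario and T. Milo. Fast and private max-sum diversification. arXiv:2607.17196, 2026.

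## Appendix A: Omitted Proof from Section 5

*Proof of Lemma 5.1, part 1.* The claim is trivial if $|\mathcal I|=1$, so assume otherwise.

Each $P_j(\tau)$ is linear in $\pi$, smooth in $\mu$, and at least $(2N)^{-T_j}$ on the probability simplex. Hence $H(P_j)$ is jointly smooth and is concave in $\pi$. For fixed $\mu$, its gradient in $\pi$ is bounded on the simplex.

The term $c_JH(\pi)$ is strictly concave, so the maximizer is unique. At any boundary point, this term has derivative $+\infty$ in the direction of the uniform distribution. The maximizer therefore has full support.

At an interior point, the Hessian of the objective in $\pi$ is at most $-c_J\operatorname{diag}(1/\pi(S))$, which is negative definite. The implicit function theorem, applied to the stationarity equations on the affine hull of the simplex, shows that $\pi_\mu$ is smooth in $\mu$. ∎

## Appendix B: The Lower Bound for Pure Privacy

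**Proposition B.1.** Let $k\ge2$ and $n\ge16k$, let every $k$-set be feasible, and take $\lambda=1$ and $b=0$. For each measure in Example 4.2, every $\varepsilon$-DP mechanism has, on some dataset, expected error at least
$$\frac\Delta4\Big\lfloor\frac{k\log(n/4k)}{4\varepsilon}\Big\rfloor .$$

*Proof.* Let $m$ be the integer part in the statement. Records are pseudometrics with values in $[0,\Delta]$, and $d_D$ is their sum. Let $D_0$ consist of $m$ zero records. For a $k$-set $U$, let $D_U$ consist of $m$ copies of
$$d(u,v)=\tfrac\Delta2\big(\mathbf 1[u\in U]+\mathbf 1[v\in U]\big),\qquad u\ne v.$$

Under $D_U$, the set $U$ has value $m\Delta$. Each pattern family in Example 4.2 is invariant under permutations of $S$, so the value of $S$ is at most its average pairwise distance. That average is $m\Delta|S\cap U|/k$.

For fixed $S$ and uniformly random $U$, a union bound over subsets of $S$ gives
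$$\Pr[|S\cap U|>k/2]\le2^k(k/n)^{k/2}=(4k/n)^{k/2}.$$
Hence there is a set $U$ for which the output on $D_0$ satisfies $|S\cap U|>k/2$ with probability at most $(4k/n)^{k/2}$.

By group privacy, the same event has probability at most
$$e^{\varepsilon m}(4k/n)^{k/2}\le(4k/n)^{k/4}\le\tfrac12$$
on $D_U$. Outside this event the error is at least $m\Delta/2$, so the expected error is at least $m\Delta/4$. ∎
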